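\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sample size thresholds for Monte Carlo belief propagation in the Ising ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation can be adapted to networks with short loops by summing over the states of a neighborhood of each node. Kirkley, Cantwell, and Newman have proposed estimating these sums by Monte Carlo when the neighborhoods are large. Here we ask how many samples each neighborhood needs. We answer the question for the zero-field Ising ferromagnet, with independent samples, on large random networks built from bounded motifs. The eigenvalue test for the phase transition has a sharp threshold. On regular networks of cliques it agrees with exact summation if there are at least as many samples as spins in a neighborhood, and otherwise it reports order at every temperature. On the same networks, with clique size fixed, the undamped iteration needs exponentially many samples to recover from a strongly polarized start. Both requirements disappear if one samples Fortuin--Kasteleyn clusters in place of spins. With fresh cluster samples and nonnegative starting messages, order never appears above the transition predicted by exact sums, on any network. On the random networks, one sample per neighborhood reproduces the transition temperature of exact sums, and two reproduce the magnetization exponent.
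\end{abstract}
\maketitle

\section{Introduction}
Probabilistic models on networks are rarely solvable in closed form, and most of what we know about them comes from simulation or from message passing. Simulation applies to any network but is noisy. Message passing, or belief propagation, is fast and deterministic, but in its usual form it neglects the correlations created by loops~\cite{MM}.

Kirkley, Cantwell, and Newman~\cite{KCN}, building on Ref.~\cite{CN}, have given a method that accounts for loops up to a chosen length by treating a whole neighborhood of each node exactly. Since the cost is exponential in the size of the neighborhood, they also propose a hybrid in which each local sum is replaced by an average over $k$ Monte Carlo samples. The hybrid is what they apply to a real network. They argue that it should be very efficient, because samples from different neighborhoods combine to represent exponentially many states of the whole system.

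How large does $k$ have to be? Errors in one message are passed on to others, so it is not clear whether they cancel or grow. Later work has generalized the method and reduced the cost of its sums~\cite{WZPZ,Hack1,Hack2,YWL}, but we know of no analysis of the sampling step. Guarantees for other sampled forms of belief propagation concern the limit of many samples~\cite{IM} or of vanishing step size~\cite{NW}. They do not say what happens to a phase transition when $k$ stays fixed and the network becomes large.

In this paper we settle this question for the zero-field Ising ferromagnet on random networks of motifs, assuming independent samples and undamped updates. Consider for instance a network in which each node lies in the same number of equal cliques, and let each message have $d$ inputs. We show that the eigenvalue test of Ref.~\cite{KCN} works if and only if $k\ge d+1$. At fixed clique size, however, the iteration needs $k$ exponential in $d$ to recover from a strongly polarized start, which is as bad as exact summation up to the constant in the exponent.

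We then show that a small change of estimator removes both obstacles. If the local averages are taken over clusters, the updates obey a correlation inequality for every $k$. With fresh samples and a nonnegative start, this rules out spurious order on any network. On the random networks we also find the critical behavior. The transition temperature does not depend on $k$, and the magnetization exponent is $1$ for $k=1$ and $\frac12$ for every $k\ge2$.

\section{Materials and Methods}

\subsection{Model description}
We consider spins $s_i=\pm1$ on a finite network, with probability proportional to $\exp(\beta\sum_{(i,j)}s_is_j)$, where $\beta=1/T$ and $0<T<\infty$. Fix an integer $r\ge0$. The neighborhood $N_i$ consists of the edges at $i$ and all cycles through $i$ of length at most $r+2$. For $j\ne i$ in $N_i$, the neighborhood $N_{j\setminus i}$ consists of $j$ and the edges of $N_j$ that are not in $N_i$, with their endpoints. We write $\av{\cdots}_0$ for an average in the zero-field Ising model on $N_{j\setminus i}$ alone.

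\subsection{Message passing equations}
There is a message $a=(i\leftarrow j)$ for each such pair. We describe it by a magnetization $x_a=2q_{i\leftarrow j}(+1)-1$, or by a field $u_a$ with $x_a=\tanh u_a$. Its \emph{inputs} are the messages $b=(j\leftarrow\nu)$ with $\nu\ne j$ in $N_{j\setminus i}$. Put $\xi_b=s_js_\nu$, and for a set $B$ of inputs let $\xi_B$ and $x_B$ denote products over $B$. The message passing equations of Ref.~\cite{KCN} then read
\begin{equation}
x_a'=F(x)=\frac{\sum_{|B|\text{ odd}}G_B\,x_B}{\sum_{|B|\text{ even}}G_B\,x_B},
\qquad G_B=\av{\xi_B}_0 .
\label{exact}
\end{equation}
All messages are updated in parallel. The magnetization of node $i$ is given by the same formula on $N_i$.

The point $x=0$ is always a fixed point. Its Jacobian has entries $J_{ab}=D_b=\av{\xi_b}_0$ when $b$ is an input of $a$, and zero otherwise. (We suppress the dependence of $D_b$ on $a$.) The phase transition is identified with the temperature at which the spectral radius $|\lambda_{\max}(J)|$ passes through 1.

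\subsection{Implementation}
In \emph{spin sampling} we draw $k$ independent spin states $\mu=1,\dots,k$ of $N_{j\setminus i}$ at zero field and replace $G_B$ by the sample mean $\hat G_B$ of $\xi_B$. This gives
\begin{equation}
x_a'=\frac{\sum_\mu\sinh h_\mu}{\sum_\mu\cosh h_\mu},
\qquad h_\mu=\sum_b\xi_b^\mu u_b ,
\label{spin}
\end{equation}
which is the symmetrized estimator in the Supporting Materials of Ref.~\cite{KCN}.

The alternative we propose is \emph{cluster sampling}. A zero-field spin state can be generated by drawing a Fortuin--Kasteleyn bond configuration $\omega$ and giving each of its clusters an independent random sign~\cite{ES,Grimmett}. We draw $k$ independent configurations $\omega_\mu$ and average over the signs exactly. That is, $\hat G_B$ is the sample mean of $\E[\xi_B\mid\omega]\in\{0,1\}$. Let $u_C$ be the sum of the incoming fields on a cluster $C$, and let $C_j$ be the cluster of $j$. The update becomes
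\begin{equation}
x_a'=\frac{\sum_\mu w(\omega_\mu)f(\omega_\mu)}{\sum_\mu w(\omega_\mu)},
\qquad w=\prod_C\cosh u_C,\qquad f=\tanh u_{C_j}.
\label{cluster}
\end{equation}
Averaging over cluster signs is a familiar way of reducing variance in simulations~\cite{Sweeny,Wolff}. It costs little here, since $\omega$ is obtained from a spin state by opening each satisfied edge with probability $1-e^{-2\beta}$.

In both schemes different messages are sampled independently. The samples may be stored and reused, or drawn fresh at each iteration. The Jacobian at $x=0$ is the random matrix with entries $\hat J_{ab}=\hat G_{\{b\}}$ for inputs $b$ of $a$. We refer to exact summation as $k=\infty$.

\subsection{A model network}
\label{model}
Fix a finite list of \emph{motifs}. Each is either a single edge or a graph in which every node shares a cycle of length at most $r+2$ with every edge. For $r\ge1$ any clique qualifies. We build a network in the manner of Ref.~\cite{KN}:
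\begin{enumerate}
\item Take a collection of motifs whose vertices, called \emph{ports}, number $n$ in total.
\item Take a collection of nodes, node $v$ having $g_v$ stubs, with $\sum_vg_v=n$.
\item Match stubs to ports uniformly at random, and identify each port with its node.
\end{enumerate}
The $g_v$ are bounded, and the proportions of each degree and each motif are held fixed as $n\to\infty$. Let $\Gamma$ be the bipartite multigraph of nodes and motifs. We condition on $\Gamma$ having no cycle through $r+2$ or fewer motifs. This event has probability bounded away from zero, by the usual Poisson limit for short cycles~\cite{Bollobas}. Apart from the conditioning, clique motifs give the synthetic network of Ref.~\cite{KCN} without its edge removal step.

On this network $N_{j\setminus i}$ consists of the motifs at $j$ other than the one containing $i$, and these meet only at $j$. Messages correspond to ordered pairs of distinct ports of one motif, and $D_b$ is the correlation of those two ports in the isolated motif. Define
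\begin{equation}
\bar g=\frac1n\sum_vg_v(g_v-1),\qquad
\rho_0=\frac{\bar g}{n}\sum_b1,\qquad
\rho_1=\frac{\bar g}{n}\sum_bD_b,\qquad
\sigma=\frac{\bar g}{n}\sum_bD_b^2,
\end{equation}
with sums over all messages. For large $n$, the last three are the expected sums of $1$, $D_b$, and $D_b^2$ over the inputs of a random message. We assume throughout that $\rho_0>1$. By Griffiths' inequalities $\rho_1$ and $\sigma$ fall from $\rho_0$ to $0$ as $T$ increases, with negative derivatives. So there is a unique $T_c$ at which $\rho_1=1$.

We call the network \emph{regular} if every node lies in $g$ cliques of size $c$. Each message then has $d=(g-1)(c-1)=\rho_0$ inputs.

To describe the iteration on these networks, we start all messages from a common value and let $n\to\infty$ with the number of iterations $t$ fixed. The messages that influence a random message then form a tree. Its value $x(t)=\tanh u(t)$ therefore obeys a simple recursion: $x(t+1)$ is the update, in an independent random neighborhood, of independent copies of $x(t)$. Stored and fresh samples give the same recursion.

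\section{Results}
The proofs of the following four theorems are given in the Supporting Materials.

\subsection{Locating the phase transition}
\begin{theorem}
\label{thm1}
On the model network, with $k$ and $T$ fixed,
\begin{equation}
\max\bigl(1,|\lambda_{\max}(\hat J)|\bigr)\longrightarrow
\Lambda=\max\bigl(1,\rho_1,\sqrt{\rho_2}\bigr)
\end{equation}
in probability as $n\to\infty$. Here $\rho_2=\sigma+(\rho_0-\sigma)/k$ for spin sampling, $\rho_2=\sigma+(\rho_1-\sigma)/k$ for cluster sampling, and $\rho_2=\sigma$ for exact sums.
\end{theorem}

We say that the test reports order if $\Lambda>1$. In practice this means comparing the eigenvalue with $1+\epsilon$ for small fixed $\epsilon$. For exact sums, and for cluster sampling with any $k\ge1$, we have $\rho_2\le\rho_1$. Order is then reported precisely when $T<T_c$.

For spin sampling the same is true if and only if $\rho_2\le1$ at $T_c$, that is,
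\begin{equation}
k\ge k_*=1+\frac{\rho_0-1}{1-\sigma(T_c)} .
\end{equation}
With fewer samples, order is reported on an interval of temperatures above $T_c$. With $k\le\rho_0$ it is reported at every temperature. The stored samples act like the random couplings of a spin glass, and $\rho_2=1$ is the corresponding Kesten--Stigum condition~\cite{KS}.

The Cauchy--Schwarz inequality gives $\sigma(T_c)\ge1/\rho_0$, and hence $k_*\ge\rho_0+1$. On a regular network all $D_b$ are equal and equality holds:
\begin{equation}
k_*=d+1=|N_{j\setminus i}| .
\end{equation}
Thus the test needs one sample for each spin in the neighborhood. If every node lies in five cliques of size four, for example, then 13 samples locate $T_c$ exactly in the large network limit, while 12 find no paramagnetic phase at all.

\subsection{Convergence of the iteration}
Linear stability does not guarantee that the iteration reaches the fixed point. Suppose we start from strongly magnetized messages, as one naturally does when looking for the ordered phase.

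\begin{theorem}
\label{thm2}
For each clique size $c$ there are positive constants $C_1$, $C_2$, and $g_0$ such that the following holds for spin sampling on regular networks with $g\ge g_0$ and $T\ge1$, in the limit of Section~\ref{model}.

(a) If $k\le e^{C_1d}$ and $u(0)\ge1+\ln k$, then $\Prob\bigl(|u(t)|\ge2^tu(0)\bigr)\ge\frac12$ for every $t$.

(b) If $T>T_c$ and $k\ge e^{C_2d}/(1-\rho_1)^2$, then $\E|x(t)|\to0$ exponentially fast from any starting value.
\end{theorem}

In case (a) at least half of the messages approach certainty, however high the temperature, although the exact iteration converges to zero for all $T>T_c$. The cause is that for large fields Eq.~(\ref{spin}) is dominated by the two most extreme samples. Their errors shrink very slowly with $k$, a difficulty familiar from importance sampling~\cite{CD}, and the iteration amplifies them.

\subsection{Cluster sampling on arbitrary networks}
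Equation~(\ref{cluster}) is also a ratio of sample means, so it is biased. The bias turns out to have a definite sign.

\begin{theorem}
\label{thm3}
Consider cluster sampling on any finite network, with any $r$, $T$, and $k\ge1$. For inputs in $[0,1)$,
\begin{equation}
\E f(\omega)\le\E x_a'\le F(x)\le\sum_bJ_{ab}x_b .
\label{sandwich}
\end{equation}
If the samples are fresh and the starting messages lie in $[0,1)$, the vector of messages therefore obeys $\E x(t)\le J^tx(0)$. In particular it tends to zero exponentially fast, almost surely, whenever $|\lambda_{\max}(J)|<1$.
\end{theorem}

The theorem places no condition on the sizes of the neighborhoods or on how they overlap. It covers the polarized starts that defeat spin sampling.

\subsection{Behavior at the phase transition}
On the model network, cluster sampling also preserves the order that should be present. Put $\tau=\rho_1-1$, which is asymptotically proportional to $T_c-T$.

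\begin{theorem}
\label{thm4}
Consider cluster sampling on the model network, in the limit of Section~\ref{model}, with $0<x(0)<1$. Let $m_t=\E x(t)$.

(a) For every $k\ge1$, $m_t\to0$ if $T\ge T_c$, and $\liminf m_t>0$ if $T<T_c$.

(b) For $k=1$, $m_t$ converges, and its limit is asymptotic to a positive constant times $\tau$ as $T\uparrow T_c$.

(c) For $2\le k\le\infty$ there is a constant $A_k>0$ such that $\liminf m_t$ and $\limsup m_t$ are both asymptotic to $\sqrt{\tau/A_k}$ as $T\uparrow T_c$. Moreover $A_k=A_\infty+O(1/k)$.
\end{theorem}

Near $T_c$ the mean magnetization $M$ of the nodes is proportional to $m_t$, with a coefficient independent of $k$. So two samples give the right exponent, and the relative error of the critical amplitude is $O(1/k)$. The proof gives a formula for $A_k$. For the random regular graph of degree $d+1$ it yields
\begin{equation}
\frac{M_k}{M_\infty}\longrightarrow
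\Bigl[1+\frac{3d}{(d+1)(k-1)}\Bigr]^{-1/2}
\qquad(T\uparrow T_c).
\label{ratio}
\end{equation}
In this example 30 samples give the amplitude to within five percent, whatever the degree.

\section{Discussion}
We have found that the cost of combining message passing with local Monte Carlo depends strongly on the estimator. On regular networks of cliques, spin sampling needs linearly many samples for the eigenvalue test and exponentially many to recover from a polarized start. Cluster sampling needs one for either purpose.

These results qualify the effective sample size argument of Ref.~\cite{KCN}. A large network does pool its samples, in the sense that a fixed $k$ can determine $T_c$ with vanishing error. But Eq.~(\ref{ratio}) shows that the magnetization keeps a bias of order $1/k$ however large the network is.

The closest earlier algorithms are particle belief propagation~\cite{IM} and stochastic belief propagation~\cite{NW}. They apply to far more general models, but their guarantees rely on making the noise vanish. Our results hold at a fixed level of noise, up to the critical point.

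Theorem~\ref{thm1} has close relatives in random matrix theory. Stephan and Massouli\'e~\cite{SM} locate the outliers of non-backtracking matrices with independent edge weights, and bound the remaining eigenvalues from above by the analogous second moment rate. Lower bounds on the spectral edge have recently been proved for unweighted non-backtracking matrices~\cite{McK} and for directed random graphs~\cite{CZ,BZ}. These theorems do not cover $\hat J$, whose entries are signed and correlated within motifs. The strategy we use for the lower bound, a central limit theorem for the trace of a high power, is due to Han~\cite{Han} and Bordenave and Zhu~\cite{BZ}. The counting of walks follows Bordenave~\cite{Bor}.

Several questions remain open. We have not treated damping or the correlations between successive Monte Carlo states. Theorems~\ref{thm2} and~\ref{thm4} take $n\to\infty$ before $t\to\infty$. On lattices and real-world networks, Theorem~\ref{thm3} excludes spurious order, but it does not exclude a downward shift of the transition. Finally, cluster sampling relies on ferromagnetic couplings, and we do not know an equally robust estimator for frustrated models.

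\appendix
\section{Supporting Materials}

\subsection{Correlation inequalities and proof of Theorem~\ref{thm3}}
Fix a neighborhood with $d$ inputs, all in $[0,1)$. Griffiths' inequality gives $0\le G_B\le1$. The Gaussian inequality of C.~M.~Newman~\cite{Newman} for zero-field ferromagnets states, in our notation, that $G_B\le\sum_{b\in B}D_bG_{B\setminus b}$ for $|B|$ odd.

Let $Z\le2^d$ be the denominator of Eq.~(\ref{exact}), and let $Z_b$ be the sum of its terms that contain $x_b$. The numerator is then at most $\sum_bD_bx_b(Z-Z_b)$. Keeping only the quadratic terms of $Z_b$, we get
\begin{equation}
F(x)\le\sum_bD_bx_b-2^{-d}\sum_{b\ne b'}D_bG_{\{b,b'\}}\,x_b^2x_{b'} .
\label{gauss}
\end{equation}
This contains the last inequality of (\ref{sandwich}).

For the other two we use the FKG inequality~\cite{Grimmett} in the following form. Suppose a strictly positive measure on bond configurations has the property that the conditional odds of each edge being open increase with the other edges. Then increasing functions are positively correlated.

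Let $\phi_0$ be the law of $\omega$, and let $\phi_u$ be the probability measure proportional to $w\phi_0$. Explicitly,
\[
\phi_u(\omega)\propto(e^{2\beta}-1)^{|\omega|}\prod_C2\cosh u_C .
\]
The conditional odds of an edge are $e^{2\beta}-1$ if its ends are already connected. If the edge would join clusters $C$ and $C'$, they are
\[
(e^{2\beta}-1)\cdot\tfrac12\bigl(1+\tanh u_C\tanh u_{C'}\bigr).
\]
Since the fields are nonnegative, these odds increase with $\omega$. So FKG applies to both $\phi_u$ and $\phi_0$. The functions $w$ and $f$ are increasing, and averaging over cluster signs shows that $F(x)=\phi_u(f)$.

Now define
\[
\psi(y)=\E\,\frac{k}{y+w(\omega_2)+\dots+w(\omega_k)} .
\]
Then $\psi(y)$ is nonincreasing and $y\psi(y)$ is nondecreasing. By the symmetry of the samples,
\[
\E x_a'=\phi_0\bigl(w\psi(w)f\bigr),\qquad\phi_0\bigl(w\psi(w)\bigr)=1 .
\]
FKG for $\phi_0$, applied to $w\psi(w)$ and $f$, gives $\E x_a'\ge\phi_0(f)$. FKG for $\phi_u$, applied to $-\psi(w)$ and $f$, gives
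\[
\E x_a'=\frac{\phi_u(\psi(w)f)}{\phi_u(\psi(w))}\le\phi_u(f)=F(x).
\]
This proves (\ref{sandwich}).

Equation~(\ref{cluster}) keeps the messages in $[0,1)$. With fresh samples we may apply (\ref{sandwich}) conditionally at each step, which gives $\E x(t)\le J^tx(0)$. If $|\lambda_{\max}(J)|<\lambda<1$, then $\sum_t\lambda^{-t}x(t)$ has finite mean and so is finite almost surely. \hfill$\square$

\subsection{Critical behavior and proof of Theorem~\ref{thm4}}
Write $m=\E x(t)$ and $Q=\E x(t)^2$, with primes for time $t+1$. Note that $m^2\le Q\le m$.

\emph{Part (a).} Since $\rho_0>1$, a message has at least two inputs with positive probability. The inputs are independent, so (\ref{sandwich}) and (\ref{gauss}) give
\begin{equation}
m'\le\rho_1m-\delta m^3,
\label{upper}
\end{equation}
where $\delta>0$ can be chosen uniformly for $T$ near $T_c$. Hence $m_t\to0$ when $\rho_1\le1$.

For $y,z\ge0$ we have $1-\tanh(y+z)\le(1-\tanh y)(1-\tanh z)$. The first inequality of (\ref{sandwich}) therefore gives
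\[
m'\ge1-\Phi(1-m),
\]
where $\Phi$ is the generating function of the number of inputs in $C_j$. This number has mean $\rho_1$. Iterating, we find $\liminf m_t\ge\theta$, the survival probability of the branching process with this offspring law. It is positive when $\rho_1>1$.

\emph{Part (b).} For $k=1$ the update is $u'=u_{C_j}$. So $u(t)$ is $u(0)$ times the size of generation $t$ of the same branching process. That size tends to $0$ or $\infty$, and hence $m_t\to\theta$. Expanding $\theta=1-\Phi(1-\theta)$ gives $\theta\sim2\tau/\Phi''(1)$.

\emph{Part (c).} Let $P_l=\sum_{|B|=l}\hat G_Bx_B$ and $S=P_2+P_4+\cdots$. All coefficients lie in $[0,1]$. We have the identities
\begin{align}
x'-P_1&=\frac{(P_3+P_5+\cdots)-P_1S}{1+S},\label{exp1}\\
x'-P_1-(P_3-P_1P_2)&=\frac{(P_5+P_7+\cdots)-P_1(S-P_2)-(P_3-P_1P_2)S}{1+S}.\label{exp2}
\end{align}
Every monomial in the numerator of (\ref{exp1}) has degree at least three and contains two distinct inputs, so its mean is at most $mQ$. Every monomial in the numerator of (\ref{exp2}) is divisible by some $x_Bx_{B'}$ with $|B|=|B'|=2$, so its mean is at most $Q^2$ by Cauchy--Schwarz. Since $S\ge0$, and $x'$ and $P_1$ are bounded, it follows that
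\begin{align}
m'&=\rho_1m+O(mQ),\label{rec1}\\
Q'&=\rho_2Q+\zeta m^2+O(mQ),\label{rec2}\\
m'&=\rho_1m-\alpha m^3-\gamma mQ+O(Q^2).\label{rec3}
\end{align}
The coefficients are averages over the neighborhood and its samples:
\[
\zeta=\E\sum_{b\ne b'}\hat G_{\{b\}}\hat G_{\{b'\}},\qquad
\gamma=\E\sum_{b\ne b'}\hat G_{\{b\}}\hat G_{\{b,b'\}},\qquad
\alpha=\E\sum_{|B|=3}\Bigl[\sum_{b\in B}\hat G_{\{b\}}\hat G_{B\setminus b}-\hat G_B\Bigr].
\]
Applied to $N_i$, the estimate behind (\ref{rec1}) also shows that $M=(\text{const}+O(m))\,m$, with a constant independent of $k$.

Let $\tau>0$ be small. By (\ref{upper}), $m'\le(1-\tau)m$ whenever $m^2\ge2\tau/\delta$, and $m'\le(1+\tau)m$ always. So eventually $m=O(\sqrt\tau)$. Below, $o(1)$ denotes quantities bounded, for all large $t$, by a function of $\tau$ that vanishes as $\tau\to0$. All coefficients are evaluated at $T_c$.

By (\ref{rec1}) and (\ref{rec2}), the ratio $y=Q/m^2$ obeys
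\[
y'=(\rho_2+o(1))\,y+\zeta+o(1).
\]
For $k\ge2$ we have $\rho_2=\sigma+(1-\sigma)/k<1$, so eventually $y=\zeta/(1-\rho_2)+o(1)$. Substituting in (\ref{rec3}) gives
\begin{equation}
\frac{m'}{m}=1+\tau-(A_k+o(1))\,m^2,\qquad
A_k=\alpha+\frac{\gamma\zeta}{1-\rho_2}.
\end{equation}
Comparison with (\ref{upper}) shows that $A_k\ge\delta>0$.

Fix $\epsilon>0$ and take $\tau$ small. Then $m$ grows geometrically while $A_km^2<(1-\epsilon)\tau$ and shrinks geometrically while $A_km^2>(1+\epsilon)\tau$. Each step changes it by a factor $1+O(\tau)$. This proves the stated asymptotics. Each of $\alpha,\gamma,\zeta,\rho_2$ involves products of at most two sample means and so is affine in $1/k$. Hence $A_k=A_\infty+O(1/k)$. \hfill$\square$

On the regular graph of degree $d+1$ the neighborhood is a star, and at $T_c$ its edges are open independently with probability $1/d$. This gives
\[
\rho_2=\frac{k+d-1}{kd},\qquad\zeta=\frac{d-1}{d},\qquad
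\gamma=\zeta\rho_2,\qquad\alpha=\frac{(d-1)(d-2)}{3d^2}.
\]
Thus $A_k=\frac{d-1}{3d^2}\bigl[d+1+\frac{3d}{k-1}\bigr]$, which is Eq.~(\ref{ratio}).

\subsection{Polarized messages and proof of Theorem~\ref{thm2}}
\emph{Part (a).} Let $U\ge1+\ln k$, and suppose that each input has $|u_b|\ge U$ with probability at least $\frac12$. We show that $|u'|\ge2U$ with probability at least $\frac12$. The claim then follows by induction. Below, $\eta>0$ depends only on $c$ and may decrease from line to line, and $g$ is large.

Choose one input in each of the $g-1$ cliques. With probability at least $0.9$, at least $g/3$ of the chosen inputs have $|u_b|\ge U$. Fix inputs for which this holds, and call those chosen inputs \emph{strong}. We claim that for a single sample, and any closed interval $I$ of length at most $10U$,
\begin{equation}
\Prob(h\in I)\le\tfrac1{10}\,\Prob(h>\max I)+e^{-\eta g}.
\label{hazard}
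\end{equation}

To see this, condition on the $\xi_b$ of all inputs that are not strong. The remaining $\xi_b$ lie in different cliques and are independent. Since $\beta\le1$, each takes either value with probability at least $p=1/(1+e^{2c})$. It can therefore be generated as a fair sign with probability $2p$, and from some other law otherwise. Conditioning on everything but the fair signs, we have $h=h_0+\sum_{i=1}^N\pm v_i$ with all $v_i\ge U$. Here $N\ge pg/3$ except with probability exponentially small in $g$.

Start with all $N$ signs negative and flip them one at a time in a uniformly random order. The value after $l$ flips has the law of $h$ if $l$ is drawn independently with probability $p_l=2^{-N}\binom Nl$. Fix the order. Each flip raises the value by at least $2U$, so at most six consecutive $l$ give a value in $I$. If there are any, let $l^*$ be the largest.

Suppose $|l^*-N/2|\le\epsilon N$, for a small absolute constant $\epsilon$. Then the $p_l$ with $l^*-5\le l\le l^*+120$ are within a factor of two of each other. So the weight in $I$ is at most a tenth of the weight above $I$. If instead $|l^*-N/2|>\epsilon N$, the weight in $I$ is exponentially small in $N$. Averaging proves (\ref{hazard}).

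Equation~(\ref{spin}) says that $2u'=\ln\sum_\mu e^{h_\mu}-\ln\sum_\mu e^{-h_\mu}$. This is within $\ln k$ of $\max_\mu h_\mu+\min_\mu h_\mu$. Hence $|u'|<2U$ implies
\[
\bigl|\max_\mu h_\mu+\min_\mu h_\mu\bigr|\le5U .
\]
Let $k\ge2$, and let $h^-$ and $h^+$ be the least and greatest values among the samples other than $\mu$. If the displayed event occurs and sample $\mu$ attains the maximum, then $h_\mu$ lies in
\[
I_\mu=[-h^--5U,\,-h^-+5U]\cap[h^+,\infty).
\]
This interval is independent of $h_\mu$. When it is nonempty, $h_\mu>\max I_\mu$ makes $\mu$ the unique maximum, and these events are disjoint for different $\mu$. Summing (\ref{hazard}) over $\mu$ therefore bounds the probability that $|u'|<2U$ by $0.1+ke^{-\eta g}$. For $k=1$ the same bound follows directly from (\ref{hazard}). The total probability of failure is at most $0.2+ke^{-\eta g}$, which is below $\frac12$ for $k\le e^{\eta g/2}$. Since $d\le cg$, we may take $C_1=\eta/2c$.

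\emph{Part (b).} Let $P(\xi)$ be the law of the vector $(\xi_b)$, and let $R(\xi)$ be its sampled frequency divided by $P(\xi)$. The neighborhood has $cd/2$ edges, so $P(\xi)\ge(2e^c)^{-d}$. Consequently $\E|R(\xi)-1|\le(2e^c)^{d/2}k^{-1/2}$.

The exact update is the average of $\tanh h$ under the law $\pi\propto P\cosh h$. The sampled update is its average under $\pi R/\pi(R)$. The $\ell^1$ distance between these laws is at most $2\pi(|R-1|)$, and $|\tanh h|\le\sum_b|x_b|$. Moreover $F$ is odd, and it increases in each input by the FKG inequality for spins. So (\ref{gauss}) gives $|F(x)|\le\sum_bD_b|x_b|$. Altogether
\[
\E|x(t+1)|\le\bigl[\rho_1+2d(2e^c)^{d/2}k^{-1/2}\bigr]\,\E|x(t)|,
\]
and the bracket is less than 1 for suitable $C_2$. \hfill$\square$

\subsection{The sampled Jacobian and proof of Theorem~\ref{thm1}}
We may drop the conditioning on short cycles, since the event has probability bounded away from zero. For an arbitrary matching, define messages to be ordered pairs of distinct ports of a motif. Call $b$ an input of $a$ if the first port of $b$ and the second port of $a$ are distinct and attached to the same node. Generate the entries by sampling isolated motifs. This agrees with the original definition, because the law of $\xi$, and that of $\omega$, factorize over motifs that meet at a single node.

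Given $\Gamma$, entries in the columns of different motifs are independent. All entries are bounded by 1 in magnitude. If $b$ is an input of $a$, then $\hat J_{ab}$ has mean $D_b$ and second moment
\[
V_b=D_b^2+\frac{1-D_b^2}{k}\quad\text{(spins)},\qquad
V_b=D_b^2+\frac{D_b-D_b^2}{k}\quad\text{(clusters)}.
\]
Both moments are unchanged when $b$ is reversed, and $\rho_2=(\bar g/n)\sum_bV_b$.

Fix $C>0$ and let $\ell$ be the least odd integer above $C\ln n$. Constants $K$ may depend on $C$ and on the integer $p$ below, but not on $n$ or $\chi$.

\emph{Counting walks.} A walk $a_0,\dots,a_\ell$, each message an input of the one before, has weight $\prod_t\hat J_{a_{t-1}a_t}$. It traces a non-backtracking walk in $\Gamma$, which is cyclically non-backtracking if $a_0=a_\ell$. Consider $p$ walks. Let $H$ be the union of their traces, and let $\chi$ be its number of edges minus its number of vertices. In all our applications $\chi\ge-1$.

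Call a vertex of $H$ \emph{special} if its degree is not 2 or if it is the first motif of a walk. There are at most $2p$ leaves, and the degrees minus 2 sum to $2\chi$. So $H$ consists of at most $K(\chi+2)$ special vertices joined by at most $K(\chi+2)$ paths. Specifying the ends and lengths of the paths shows that there are at most $(K\ell)^{K(\chi+2)}$ possibilities for $H$ up to isomorphism.

Fix an abstract $H$ and $p$ walks covering it. We sum the modulus of the conditional mean weight over all embeddings in $\Gamma$, and average over $\Gamma$. Any $e=O(\ell)$ prescribed pairings are present with probability at most $2n^{-e}$. The sum over the choices at a vertex of $H$ is bounded as follows.
\begin{itemize}
\item Any vertex contributes at most $Kn$.
\item A node of degree 2 contributes at most $n\bar g$.
\item A nonspecial motif traversed once contributes at most $\sum_bD_b$.
\item A nonspecial motif traversed more than once contributes at most $\sum_bV_b$, by Cauchy--Schwarz applied to two of its factors.
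\end{itemize}
Along each path we pair consecutive interior nodes and motifs, leaving at most one vertex over. A pair contributes at most $n^2\rho_1\le n^2\Lambda$ or $n^2\rho_2\le n^2\Lambda^2$. The total is therefore at most
\begin{equation}
K^{\chi+2}n^{-\chi}\prod_{\text{motifs of }H}\Lambda^{\min(q,2)}
\le K^{\chi+2}n^{-\chi}\Lambda^{p\ell},
\label{shape}
\end{equation}
where $q$ is the number of factors in the columns of the motif.

Next we count the walks in a given $H$. Let $\Omega$ be the event that every ball of radius $L=\lfloor\epsilon\ln n\rfloor$ in $\Gamma$ contains at most one cycle. For small $\epsilon$, exploring a ball reveals at most $n^{1/5}$ pairings, each of which closes a cycle with probability $O(n^{-4/5})$. Two cycles are closed with probability $O(n^{-6/5})$, so $\Prob(\Omega)\to1$.

In a graph with at most one cycle, at most three non-backtracking walks have given ends and length: a walk either avoids the edges of the cycle or follows it in one of two directions. Cut each walk into at most $K$ pieces of length at most $L$. On $\Omega$ this shows that $H$ carries at most $(K\ell)^K$ tuples of walks. If instead all the walks are simple cycles, we do not need $\Omega$. The cycle space of $H$ has dimension at most $\chi+p$, so there are at most $(2\ell\,2^{\chi+p})^p$ tuples.

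In either case we can sum (\ref{shape}) as a geometric series in $\chi$. For $\chi_0\in\{-1,0,1\}$, the tuples with $\chi\ge\chi_0$ contribute at most
\begin{equation}
n^{-\chi_0+o(1)}\Lambda^{p\ell}.
\label{total}
\end{equation}

\emph{Upper bound.} The squared Frobenius norm $\|\hat J^\ell\|_F^2$ is a sum over pairs of walks with common ends, for which $H$ is connected. By (\ref{total}), $\E[\mathbf 1_\Omega\|\hat J^\ell\|_F^2]\le n^{1+o(1)}\Lambda^{2\ell}$. So with probability tending to 1,
\[
|\lambda_{\max}|\le\|\hat J^\ell\|_F^{1/\ell}\le n^{1/\ell}\Lambda\le e^{1/C}\Lambda .
\]

\emph{Lower bound.} Suppose $\Lambda>1$, so that $\Lambda^\ell$ is at least a positive power of $n$. Write $\operatorname{tr}\hat J^\ell=\ell Y+X$. Here $Y$ is the sum, over simple cycles of $\Gamma$ through $\ell$ motifs, of the weights of their two orientations. The remainder $X$ collects the other closed walks. In what follows $\eta$ is a positive constant.

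In $\E[\mathbf 1_\Omega X^2]$, the pairs with $\chi\ge1$ are controlled by (\ref{total}). For the other pairs every component of $H$ is a cycle. Each walk then winds around its cycle at least three times, because $\ell$ is odd. So $H$ has at most $2\ell/3$ motifs, and by (\ref{shape}) these pairs contribute at most $n^{o(1)}\Lambda^{4\ell/3}$. Hence $|X|\le n^{-\eta}\Lambda^\ell$ with probability tending to 1.

Now expand $\E Y^p$ over $p$-tuples of cycles. Tuples in which two different cycles meet have $\chi\ge1$ and are again controlled by (\ref{total}). Among the rest, those that use some cycle three or more times contribute at most $n^{o(1)}\Lambda^{(p-1)\ell}$, by (\ref{shape}). What remains is a sum over partitions of the $p$ indices into singles and pairs, occupying disjoint cycles. Summing over the nodes and motifs along a cycle, we find that a single and a pair contribute respectively
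\[
\kappa_1=\rho_1^\ell/\ell,\qquad\kappa_2=(\rho_2^\ell+\sigma^\ell)/\ell .
\]
The term $\sigma^\ell$ comes from opposite orientations, which use different rows of $\hat J$. All terms in these sums are positive. The requirement that vertices be distinct, and the exact probability of the pairings, change the sums only by a factor $1+O(\ell^2/n)$. Therefore
\[
\E Y^p=\E\bigl(\kappa_1+\sqrt{\kappa_2}\,\mathcal N\bigr)^p+O(n^{-\eta}\Lambda^{p\ell}),
\]
where $\mathcal N$ is a standard normal variable.

Put $\kappa=(\kappa_1^2+\kappa_2)^{1/2}\ge\Lambda^\ell/\ell$. By the method of moments, every subsequence of $Y/\kappa$ has a further subsequence converging to a normal law with second moment 1. This law may be a point mass at 1, but it has no atom at 0. Thus $|Y|\ge\kappa/\ell$ with probability tending to 1, and so $|\operatorname{tr}\hat J^\ell|\ge\Lambda^\ell/2\ell$. Since $\hat J$ has at most $Kn$ eigenvalues,
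\[
|\lambda_{\max}|\ge(2Kn\ell)^{-1/\ell}\Lambda=\bigl(e^{-1/C}+o(1)\bigr)\Lambda .
\]
As $C$ is arbitrary, the two bounds prove the theorem. \hfill$\square$

\end{document}
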